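# Closeness Testing with Little Quantum Communication Implies Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-party closeness testing, Alice and Bob each hold $t$ samples of an unknown distribution over $[n]$ and must tell equal distributions from $\epsilon$-far ones. Belovs, Castellanos, Le Gall, Malod and Sherstov found a quadratic quantum saving in communication under a promise of small $l_2$-norm. We bound what can be gained by restricting the distributions to any class $\mathcal F$ whatsoever. Suppose that closeness within $\mathcal F$ can be tested with $t$ samples and $s\ge1$ qubits, using any number of rounds and prior entanglement. We prove that $\mathcal F$ can then be learned to accuracy $\epsilon$ from $O(t\,s^{13}\log(nt))$ samples. With that many samples, public coins and $O(1)$ classical bits suffice to test closeness at distance $5\epsilon$. Two examples show that the exponent of $s$ cannot be lowered below $2$ and that the logarithm cannot be removed.

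## 1 Introduction

**Background.** Testing whether two distributions are equal can take far fewer samples than learning them. Andoni, Malkin and Nosatzki [AMN19] asked what this saving costs when the two samples are held by different players. Above the information-theoretic threshold on $t$, they gave a protocol with $\tilde O(n^2/(t^2\epsilon^4)+1)$ bits. Belovs, Castellanos, Le Gall, Malod and Sherstov [BCLMS20] reduced the cost to $\tilde O(n/(t\epsilon^2)+1)$ qubits for distributions of small $l_2$-norm. Both papers prove matching lower bounds for $\epsilon=1/2$.

Learning a distribution over $[n]$ takes $\Theta(n/\epsilon^2)$ samples. The quantum cost is thus the factor by which the players fall short of being able to learn. One might hope to do much better under a more structured promise, since suitable promises give exponential quantum savings elsewhere in communication complexity. Is there a class on which polylogarithmically many qubits test closeness with polynomially fewer samples than learning requires? We show that there is not.

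**Our results.** Let $\mathcal F$ be any set of distributions over $[n]$, with $n\ge2$. In the problem $\mathrm{CT}_{t,\epsilon}(\mathcal F)$, Alice receives $t\ge1$ samples of $p\in\mathcal F$ and Bob receives $t$ samples of $q\in\mathcal F$. With probability at least $2/3$, they must accept if $p=q$ and reject if $\|p-q\|_1\ge\epsilon$.

Let $\mathrm{Learn}_\epsilon(\mathcal F)$ be the least number of samples from which a randomized estimator outputs, for every $p\in\mathcal F$, a distribution within $l_1$-distance $\epsilon$ of $p$ with probability at least $9/10$. Running time is not restricted anywhere in this paper.

**Theorem 1.** *Suppose that $\mathrm{CT}_{t,\epsilon}(\mathcal F)$ has a quantum protocol with prior entanglement that uses $r$ messages and $s$ qubits in total, where $1\le r\le s$. Then*
$$\mathrm{Learn}_\epsilon(\mathcal F)=O\big(t\,s^2r^{11}\log(nt)\big).$$
*In particular, whatever the number of messages,*
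$$s=\Omega\left(\Big(\frac{\mathrm{Learn}_\epsilon(\mathcal F)}{t\log(nt)}\Big)^{1/13}\right).$$
*The implied constants are absolute.*

Every sample lower bound for learning therefore gives a quantum communication lower bound. For example, take any binary code with $2^R$ words and relative distance greater than $\epsilon$. Let each player see $t$ random positions of a codeword, together with their values. Identifying a codeword takes at least $R-1$ such samples, so comparing the two codewords takes $\tilde\Omega((R/t)^{1/13})$ qubits.

Players who can learn their distributions hardly need to communicate.

**Corollary 2.** *Under the hypothesis of Theorem 1, there is $t'=O(t\,s^2r^{11}\log(nt))$ such that $\mathrm{CT}_{t',5\epsilon}(\mathcal F)$ has a classical one-way public-coin protocol with $O(1)$ bits.*

Up to this constant factor in the distance, $\mathrm{polylog}(nt)$ qubits, interaction and entanglement are together worth only a $\mathrm{polylog}(nt)$ factor in the number of samples, on every class.

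For the class of all distributions, the lower bound of [BCLMS20] has exponent $1$ and is stronger than ours. That exponent does not extend to all classes.

**Theorem 3.**

*(a) There is a constant $C$ such that for even $n$ and $C\sqrt n\le t\le n$, some class $\mathcal F$ of distributions of $l_2$-norm $\sqrt{2/n}$ has $\mathrm{Learn}_{1/2}(\mathcal F)\ge n/4$, while $\mathrm{CT}_{t,1/2}(\mathcal F)$ can be solved with $O(\sqrt{n/t}\,\log n)$ qubits.*

*(b) For infinitely many $n$, some class $\mathcal F$ has $\mathrm{Learn}_{1/2}(\mathcal F)=\Omega(\log n/\log\log n)$, while $\mathrm{CT}_{2,1/2}(\mathcal F)$ can be solved with two classical messages of $O(\log\log n)$ bits.*

By (a), the exponent $1/13$ cannot be raised above $1/2$. By (b), the factor $\log(nt)$ cannot be replaced by $\log^{1-c}(nt)$ for any constant $c>0$.

**Overview of our main techniques.** An arbitrary class offers no evident place to embed Gap-Hamming, so we construct the learner directly. Draw $p$ from a prior, reveal some samples $w$, and draw $q$ from the posterior given $w$. We prove that once $w$ is moderately large, the protocol accepts $(p,q)$ about as often as $(p,p)$. A correct tester then forces $q$ to be close to $p$.

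For a single classical message this follows from the chain rule. The message has only $s$ bits of entropy, so after $O(s)$ batches of samples a further batch typically says little about it. With interaction, Alice's replies also depend on Bob's actual samples, and a quantum protocol has no transcript on which to condition. We proceed in two steps.

First we treat protocols whose state vectors have small total influence as functions of the samples. In a suitable basis, such a state is close to one whose components each depend on few samples. We multiply each component by the square root of a likelihood ratio. Once $w$ is revealed, this reweighting nearly commutes with the operations of both players.

Then we give an arbitrary protocol small influence, one message at a time. An entropy argument achieves this when the two inputs are independent. The first step, applied to the messages already treated, transfers the conclusion to the correlated case $p=q$.

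**Relation with earlier work.** The closest results are the lower bounds of [AMN19, BCLMS20], which use particular hard distributions. The classical bounds for testing with many players [DGKR19] and for estimating correlations [HLPS19] also concern specific families. We know of no earlier bound of the form of Theorem 1, even for classical interactive protocols.

Several ingredients are borrowed. Revealing a random number of samples to remove correlations is the pinning method [Mon08, RT12]. Our change of basis is a form of Zhandry's compressed oracle [Zha19]. Round-by-round hybrid arguments with local corrections appear in [JRS03]. Applying noise, taking an operator square root and applying noise again is used in [DJQYZ26] to obtain positive low-degree approximations of measurements.

**Open problems.** The best exponent of $s$ in the learning bound lies between $2$ and $13$, and we do not determine it. Corollary 2 changes both $t$ and $\epsilon$. It leaves open how far apart classical and quantum communication can be when both are held fixed.

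## 2 Preliminaries

### 2.1 Definitions and Notations

All Hilbert spaces are finite-dimensional. A protocol starts from a pure state independent of the inputs, and the players speak alternately. In each step, the speaker applies an input-dependent unitary to the qubits he or she holds and hands some of them over. The receiver of the last message accepts according to an input-dependent projector. We write $\mathrm{acc}(p,q)$ for the acceptance probability on samples from $p$ and $q$.

For a vector-valued function $F$ on a product probability space, the *total influence* is
$$\mathrm{Inf}(F)=\sum_i\mathbb E\,\|F-\mathbb E_iF\|^2,$$
where $\mathbb E_i$ averages over coordinate $i$. Choose for each coordinate an orthonormal basis of functions containing the constant $1$, and expand $F=\sum_\chi F_\chi\chi$ in the product basis. Then $\mathrm{Inf}(F)=\sum_\chi|\chi|\,\|F_\chi\|^2$, where $|\chi|$ counts the nonconstant factors. Matrix-valued functions are measured in the Hilbert–Schmidt norm.

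For positive semidefinite operators, put $D(\sigma\|\rho)=\mathrm{tr}(\sigma\ln\sigma-\sigma\ln\rho-\sigma+\rho)$. On probability distributions this is the usual relative entropy. We have
$$D(\sigma\|\rho)\ge\|\sqrt\sigma-\sqrt\rho\|^2.\tag{1}$$
Indeed, expanding both sides in the two eigenbases reduces (1) to $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$.

### 2.2 Smoothing by Erasures

Let $\Sigma=[n]\cup\{\perp\}$. A sample of $q$ *at rate* $\lambda$ is drawn from $q$ with probability $\lambda$ and is $\perp$ otherwise. Its law is denoted $q_\lambda$. For $y\in\Sigma^N$ and $S\subseteq[N]$, let $y^S$ be $y$ with the coordinates outside $S$ replaced by $\perp$. We write $S\sim\theta$ if $S$ contains each index independently with probability $\theta$. If $y\sim q_\lambda^N$ and $S\sim\theta$, then $y^S\sim q_{\theta\lambda}^N$.

The next two lemmas are proved in Appendix A.

**Lemma 4.** *Let $s\ge1$ and $0<\lambda_0<1$. Let $\omega$ and $\sigma_y$, for $y\in\Sigma^N$, be positive semidefinite operators of trace at most $1$ with $\sigma_y\preceq4^s\omega$. For $\lambda\ge\lambda_0$, put $\sigma^\lambda_y=\mathbb E_{S\sim\lambda_0/\lambda}\,\sigma_{y^S}$. Then, for every $q$,*
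$$\int_{\lambda_0}^1\mathrm{Inf}_{q_\lambda}\Big(y\mapsto\sqrt{\sigma^\lambda_y}\Big)\,d\lambda\le3s.$$

**Lemma 5.** *Let $0<\kappa,\lambda''\le1/2$ and $\lambda'=(1-\kappa)\lambda''$. For a vector-valued $F$ on $\Sigma^N$, put $G(y)=\mathbb E_{S\sim1-\kappa}F(y^S)$. Then, for every $q$,*
$$\kappa\,\mathrm{Inf}_{q_{\lambda''}}(G)\ \le\ \mathbb E_{q_{\lambda'}}\|F\|^2-\mathbb E_{q_{\lambda''}}\|G\|^2\ \le\ 2\kappa\,\mathrm{Inf}_{q_{\lambda'}}(F).$$

## 3 Protocols

In this section we derive Corollary 2 from Theorem 1 and prove Theorem 3.

### 3.1 Testing by Learning

*Proof of Corollary 2.* The players compute estimates $\hat p,\hat q$ with the learner of Theorem 1. With probability at least $0.8$, both are accurate. In that case $\|\hat p-\hat q\|_1$ is at most $2\epsilon$ for equal distributions and at least $3\epsilon$ for $5\epsilon$-far ones.

They compare the estimates with a parity sketch in the style of [KOR00]. The public coins specify a Poisson process of intensity $1/\epsilon$ on $[n]\times[0,1]$. Alice sends the parity of the number of points $(i,z)$ with $z\le\hat p_i$. It differs from Bob's corresponding parity with probability
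$$\tfrac12\big(1-e^{-2\|\hat p-\hat q\|_1/\epsilon}\big).$$
A constant number of repetitions separates the two cases with error at most $0.1$. ∎

### 3.2 Two Examples

*Proof of Theorem 3(a).* Let $n=2k$. For $\theta\in\{0,1\}^k$, let $p_\theta$ be uniform on $\{(i,\theta_i):i\in[k]\}$.

Take $\theta$ uniformly at random and draw fewer than $k/2$ samples. Flipping all unseen bits gives an equally likely distribution at distance greater than $1$. An estimate is within $1/2$ of at most one of the two, so $\mathrm{Learn}_{1/2}\ge k/2$.

Call a sample $(i,b)$ of Alice *marked* if Bob holds $(i,1-b)$. Equal distributions give no marked sample. If the distributions are $1/2$-far, the strings disagree on at least $k/4$ indices. Each of Bob's first $\lfloor t/16\rfloor$ samples then hits a new such index with conditional probability at least $1/8$. So he holds $\Omega(t)$ of these indices with probability at least $0.99$.

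Given this event, Alice's samples are marked independently with probability $\Omega(t/n)$. Since $t^2/n\ge C^2$, an $\Omega(t/n)$ fraction of them are marked with probability at least $0.99$. Grover search finds one with probability $0.99$ using $O(\sqrt{n/t})$ queries [BBHT98]. Each query is made by sending the sample register to Bob and back, as in [BCW98]. ∎

*Proof of Theorem 3(b).* We use the key distribution scheme of [BDH+92]. Let $k$ be a large prime and $g=\lfloor k/4\rfloor$. For a symmetric polynomial $f(u,v)$ over $\mathbb F_k$ of degree at most $g$ in each variable, let $p_f$ be the law of $(a,f(a,\cdot))$ for uniform $a\in\mathbb F_k$. The domain has size $n=k^{g+2}$, so $k=\Theta(\log n/\log\log n)$.

Suppose Alice holds $(a,f(a,\cdot))$ and Bob holds $(b,f'(b,\cdot))$. She sends $a$, he returns $b$ and $f'(b,a)$, and she compares this value with $f(a,b)$. The values agree if $f=f'$. Otherwise they differ with probability at least $1-2g/k\ge1/2$, by the Schwartz–Zippel lemma. Two parallel repetitions suffice.

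Now take $f$ uniformly at random and reveal samples at $a_1,\dots,a_m$, with $m\le g$. Put $h(u)=\prod_i(u-a_i)$. The $k$ polynomials $f+c\,h(u)h(v)$, for $c\in\mathbb F_k$, are equally likely given the samples. Their distributions are at pairwise distance at least $3/2$. Hence a learner succeeds with probability at most $1/k$. ∎

## 4 Quantum Lower Bound

In this section we prove Theorem 1. Until Section 4.3, the distribution $p$ is drawn from a fixed prior with finite support.

### 4.1 Pinning for States of Small Influence

A *hint* $w$ is a list of blocks of fresh samples from $p$. The number and sizes of the blocks are bounded, and may be chosen at random independently of everything else. An *extension* of $w$ consists of $w$ together with a further hint. We compare two experiments.

- In the **equal experiment**, we draw $(p,w)$ and set $q=p$.
- In the **independent experiment for $w$**, we draw $(p,w)$ and then draw $q$ afresh from the posterior law of $p$ given $w$.

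In both, Alice then receives $x\sim p^N$ and Bob receives $y\sim q^N$. We denote the expectations by $\mathbb E_=$ and $\mathbb E_{\otimes w}$, and the $L^2$-norms of vector-valued functions by $\|\cdot\|_=$ and $\|\cdot\|_{\otimes w}$. Extending the hint does not change the law of $(p,w,x,y)$ in the equal experiment.

A *one-sided contraction* is an operator of norm at most $1$ that depends only on the hint and $x$, or only on the hint and $y$. A *chain* is a sequence $\Psi_0,\dots,\Psi_k$ in which $\Psi_0$ is a constant unit vector and $\Psi_j=V_j\Psi_{j-1}$ for one-sided contractions $V_j$.

Let $\mathrm{Inf}_=(\Psi)$ be the total influence of $(x,y)$ under $p^N\times p^N$, averaged over $(p,w)$. It splits as $\mathrm{Inf}^x_=+\mathrm{Inf}^y_=$.

**Lemma 6.** *Let $d,r\ge1$ and $0<\delta\le1$. Every hint $w$ has an extension $w'$ by*
$$O\big(Nd^2(r/\delta)^4\log(nNdr/\delta)\big)$$
*samples with the following property. Let $\Psi_0,\dots,\Psi_k$, with $k\le r$, be any chain that uses only the hint $w$ and has $\mathrm{Inf}_=(\Psi_j)\le d$ for all $j$. Then for every one-sided contraction $M$, which may depend on $w'$,*
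$$\Big|\,\|M\Psi_k\|_=-\|M\Psi_k\|_{\otimes w'}\Big|\le\delta.$$

*Proof.* Let $K,L$ be integers to be chosen at the end. Let $w^\circ$ consist of $w$ and two $N\times L$ arrays $X^\circ,Y^\circ$ of samples. Let $w'$ consist of $w^\circ$ and blocks $Z_1,\dots,Z_v$ of $NL$ samples each, where $v$ is uniform in $\{0,\dots,K-1\}$.

**Step 1: a change of basis.** Give Alice an $N\times L$ array $X$ of samples from $p$, and Bob such an array $Y$ from $q$. For $a\in[L]^N$, let $X[a]$ be the input that takes entry $a_i$ from row $i$. Let $\Gamma:\mathbb C^L\to\mathbb C|0\rangle\oplus\mathbb C^L$ be the isometry that sends the uniform superposition to $|0\rangle$ and fixes its orthogonal complement. Write $|\tilde a\rangle=\Gamma^{\otimes N}|a\rangle$ and define
$$\Theta_j=L^{-N}\sum_{a,b\in[L]^N}\Psi_j(X[a],Y[b])\otimes|\tilde a\rangle\otimes|\tilde b\rangle.$$

For a contraction $V$ of Alice, put $\hat V=\sum_aV(X[a])\otimes|\tilde a\rangle\langle\tilde a|\otimes I$. Define $\hat V$ symmetrically for Bob. These operators are contractions, and $\Theta_j=\hat V_j\Theta_{j-1}$. In either experiment, $\hat M\Theta_k$ has the same $L^2$-norm as $M\Psi_k$.

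A standard basis vector of Alice's new register is an element of $\{0,\dots,L\}^N$. We view it as a set $A$ of cells of $X$, at most one per row, and write $X_A$ for their contents. Likewise, Bob's basis vectors are sets $B$ of cells of $Y$. Let $\Theta_j^{A,B}$ denote the corresponding components.

Fix $p,w$ and consider the equal experiment. We have $\Theta_j=J^{\otimes2N}\Psi_j$, where for a function $f$ of one sample and a row $z\in[n]^L$,
$$(Jf)(z)=\bar f\,|0\rangle+L^{-1/2}\sum_{l=1}^L\big(f(z_l)-\bar f\big)|l\rangle,\qquad\bar f=\frac1L\sum_lf(z_l).$$
Define $J_p$ by replacing $\bar f$ with $\mathbb E_pf$. Both $J$ and $J_p$ are isometries on $L^2(p)$, and
$$\langle J_pg,Jf\rangle=\overline{\mathbb Eg}\;\mathbb Ef+(1-1/L)\,\mathrm{Cov}(g,f).$$
Expanding in a product basis gives
$$\mathbb E\|\Theta_j-J_p^{\otimes2N}\Psi_j\|^2=2\sum_\chi\big(1-(1-1/L)^{|\chi|}\big)\|(\Psi_j)_\chi\|^2\le\frac2L\mathrm{Inf}(\Psi_j).$$
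The $(A,B)$-component of $J_p^{\otimes2N}\Psi_j$ depends on the arrays only through $X_A,Y_B$.

That component also depends on $p$, which we now replace by the reference arrays. Overwrite the cells $A,B$ of $X^\circ,Y^\circ$ with $X_A,Y_B$, and let $\Phi_j^{A,B}$ be the value of $\Theta_j^{A,B}$ on the result. Thus $\Phi_j^{A,B}$ is a function of $(w^\circ,X_A,Y_B)$, and its norm is at most $1$.

In the equal experiment, given $p$ and $w$, the overwritten arrays have the same law as $(X,Y)$ and agree with them on $A,B$. Comparing component by component, $\Phi_j$ and $\Theta_j$ are therefore at the same $L^2$-distance from $J_p^{\otimes2N}\Psi_j$. Hence
$$\|\Phi_j-\Theta_j\|_=\le\eta:=\sqrt{8d/L}.\tag{2}$$

The part of $Jf$ orthogonal to $|0\rangle$ has mean squared norm $(1-1/L)\mathrm{Var}f$. Summing over the rows, we also get
$$\sum_{A,B}(|A|+|B|)\,\|\Phi_j^{A,B}\|_=^2=\sum_{A,B}(|A|+|B|)\,\|\Theta_j^{A,B}\|_=^2\le d.\tag{3}$$

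**Step 2: reweighting.** For a string $\alpha$ over $[n]$, let $\mu(\alpha)=\mathbb E[\prod_ip(\alpha_i)\mid w']$ be the probability that fresh samples spell $\alpha$. Write $\mu(z\mid\alpha)=\mu(z\alpha)/\mu(\alpha)$, and define $\mu^\circ$ in the same way from $w^\circ$. Put
$$\Lambda(\alpha,\beta)=\frac{\mu(\alpha\beta)}{\mu(\alpha)\mu(\beta)},$$
with $0/0=0$. If $F$ depends only on $w'$ and the contents $X_S,Y_T$ of two fixed sets of cells, then
$$\big\|\sqrt{\Lambda(X_S,Y_T)}\,F\big\|_{\otimes w'}=\|F\|_=.\tag{4}$$

Let $R$, $R_X$ and $R_Y$ be the operators that multiply the $(A,B)$-component by, respectively,
$$\sqrt{\Lambda(X_A,Y_B)},\qquad\sqrt{\Lambda(X,Y_B)},\qquad\sqrt{\Lambda(X_A,Y)}.$$
We claim that
$$\|(R_X-R)\Phi_j\|_{\otimes w'},\ \|(R_Y-R)\Phi_j\|_{\otimes w'}\ \le\ \zeta:=\sqrt{\frac{d\ln(2nNL)+e}{K}}.\tag{5}$$

By symmetry it suffices to treat $R_X$. Let $\xi=(A,B,\alpha,\beta)$ range over the sets of cells and their possible contents. Put $\phi(\xi)=\|\Phi_j^{A,B}(w^\circ,\alpha,\beta)\|^2$. With $z$ ranging over the contents of $X$ outside $A$,
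$$\|(R_X-R)\Phi_j\|_{\otimes w'}^2=\mathbb E\sum_\xi\phi(\xi)\,\mu(\alpha\beta)\sum_z\Big(\sqrt{\mu(z\mid\alpha\beta)}-\sqrt{\mu(z\mid\alpha)}\Big)^2.$$
By (1) and data processing, the inner sum is at most $D\big(\mu(Z\mid\alpha\beta)\,\|\,\mu(Z\mid\alpha)\big)$, where $Z$ is a full block of $NL$ samples.

Fix $w^\circ$ and $\xi$, and put $\tau(\xi)=\phi(\xi)\mu^\circ(\alpha\beta)$. Bayes' rule gives
$$\mu^\circ(Z_1\cdots Z_v)\,\mu(\alpha\beta)=\mu^\circ(\alpha\beta)\,\mu^\circ(Z_1\cdots Z_v\mid\alpha\beta).$$
Average over $v$ and the blocks. By the chain rule, the contribution of $\xi$ is at most
$$\frac{\tau(\xi)}K\,D\big(\mu^\circ(Z_1\cdots Z_K\mid\alpha\beta)\,\big\|\,\mu^\circ(Z_1\cdots Z_K\mid\alpha)\big)\le\frac{\tau(\xi)}K\ln\frac1{\tau(\xi)}.$$
The inequality holds because the likelihood ratio is at most $1/\mu^\circ(\beta\mid\alpha)$, and $\tau(\xi)\le\mu^\circ(\beta\mid\alpha)$.

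Let $\nu(\xi)=(2nNL)^{-|A|-|B|}$, so that $\sum_\xi\nu(\xi)=(1+\frac1{2N})^{2N}\le e$. We have $\tau\ln(1/\tau)\le\tau\ln(1/\nu)+\nu$. Moreover, (3) says that $\mathbb E\sum_\xi\tau(\xi)(|A|+|B|)\le d$. Summing over $\xi$ and averaging over $w^\circ$ proves (5).

**Step 3: the hybrid argument.** Let $\Delta_j=\|\Theta_j-R\Phi_j\|_{\otimes w'}$. The vector $\Theta_0=\Phi_0$ is supported on $A=B=\emptyset$, so $\Delta_0=0$.

Suppose that $V_j$ belongs to Alice. Then $\hat V_j$ preserves $B$, so it commutes with $R_X$. For each $B$, the $B$-block of $\hat V_j\Phi_{j-1}-\Phi_j$ depends only on $(w',X,Y_B)$. Applying (4) to each block and then (2), we find
$$\|\hat V_jR_X\Phi_{j-1}-R_X\Phi_j\|_{\otimes w'}=\|\hat V_j\Phi_{j-1}-\Phi_j\|_=\le2\eta.$$
Two uses of (5) now give $\Delta_j\le\Delta_{j-1}+2\eta+2\zeta$. Bob's steps are treated in the same way with $R_Y$.

Finally, suppose that $M$ belongs to Alice, the other case being symmetric. Then (4) gives $\|\hat MR_X\Phi_k\|_{\otimes w'}=\|\hat M\Phi_k\|_=$. The difference in the statement is thus at most
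$$\Delta_k+\zeta+\eta\le(2r+1)(\eta+\zeta).$$
This is at most $\delta$ for suitable $L=O(dr^2/\delta^2)$ and $K=O(d(r/\delta)^2\log(nNL))$. The extension has at most $(K+1)NL$ samples. ∎

### 4.2 Main Technical Result

We now replace the bound on influence by a bound on communication.

**Theorem 7.** *Let $\Pi$ be any protocol with prior entanglement, $t$ samples per player, $r$ messages and $s$ qubits, where $1\le r\le s$. For every finitely supported prior, there is a hint $w$ of $O(t\,s^2r^{11}\log(nts))$ samples such that*
$$\big|\mathbb E_=\,\mathrm{acc}(p,q)-\mathbb E_{\otimes w}\,\mathrm{acc}(p,q)\big|\le1/20.$$

*Proof.* Set
$$N=100t,\qquad c=10^{-5},\qquad\delta=\frac cr,\qquad\kappa=\frac{\delta^2}{48sr},\qquad d=384sr.$$
We allow inputs in $\Sigma^N$, drawn as $x\sim p_{\lambda_A}^N$ and $y\sim q_{\lambda_B}^N$ for specified rates $\lambda_A,\lambda_B$.

Let $\Pi_0$ have both rates equal to $1/4$. Each player runs $\Pi$ on his or her first $t$ unerased samples, or on a fixed input if there are too few. By a Chernoff bound, the acceptance probability $\mathrm{acc}_0$ of $\Pi_0$ satisfies $|\mathrm{acc}_0-\mathrm{acc}|\le1/100$ for all $p,q$.

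**Raising a rate.** To raise Bob's rate from $\lambda$ to $\lambda^+$, give him a new *mask register* with initial state $\sum_S\sqrt{\Pr[S]}\,|S\rangle$, where $S\sim\lambda/\lambda^+$. Replace each of his operators $V(y)$ by $\sum_SV(y^S)\otimes|S\rangle\langle S|$. Every state $\Psi_i(x,y)$ then becomes
$$\sum_S\sqrt{\Pr[S]}\;\Psi_i(x,y^S)\otimes|S\rangle.$$

For every value of the hint and of $p,q$, this preserves mean squared norms and the acceptance probability. It preserves the influence of $x$. It does not increase the influence of $y$, since conditioning on the mask can only reduce the average variance in a coordinate. Alice's rate is raised in the same way. Raising both rates to $1$ shows that Lemma 6 applies to chains at any rates.

**The induction.** We construct hints $w_0,\dots,w_r$, with $w_0$ empty, and modified protocols $\Pi_1,\dots,\Pi_r$. The protocol $\Pi_j$ uses the hint $w_j$, has rates at most $1/4+j/(4r)$, and has the same message lengths as $\Pi$. Its step $i$ is a local unitary, followed when $i\le j$ by a projector on qubits that the speaker keeps. States are not renormalized.

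The states of $\Pi_j$ form a chain $\Psi_0,\dots,\Psi_r$. Its acceptance probability is $\mathrm{acc}_j=\mathbb E_{x,y}\|P\Psi_r\|^2$ for a final one-sided contraction $P$. The *loss* at step $i$ is
$$\ell_i=\mathbb E_{x,y}\big(\|\Psi_{i-1}\|^2-\|\Psi_i\|^2\big).$$
Both $\mathrm{acc}_j$ and $\ell_i$ are functions of $(w_j,p,q)$. We maintain three properties:

1. $\mathbb E_=\,\ell_i\le4\delta^2$ for $1\le i\le j$.
2. $\mathrm{Inf}^x_=(\Psi_i)\le d/2$ and $\mathrm{Inf}^y_=(\Psi_i)\le d/2$ for $0\le i\le j$.
3. $|\sqrt{\mathrm{acc}_j}-\sqrt{\mathrm{acc}_0}|\le\sum_{i\le j}\sqrt{\ell_i}$ for every $(w_j,p,q)$.

They hold for $j=0$. Suppose that $\Pi_{j-1}$ has been built and, by symmetry, that Bob speaks in step $j$. Let $\lambda_0$ be his current rate. Let $w_j$ be the extension of $w_{j-1}$ given by Lemma 6. None of the modifications below changes $\ell_1,\dots,\ell_{j-1}$ or increases the influences of $\Psi_0,\dots,\Psi_{j-1}$.

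**(a) Smoothing the state on Alice's side.** Fix the value of $w_j$ and put
$$\psi_y=\sum_x\sqrt{\Pr[x\mid w_j]}\;|x\rangle\otimes\Psi_j(x,y).$$
Let $\sigma_y$ be its reduced operator on the $x$-register and the qubits that Alice holds after step $j$.

There is an operator $\omega\succeq0$ of trace at most $1$, independent of $y$, with $\sigma_y\preceq4^s\omega$. This is a standard induction over the steps (compare [NS06]):

- Initially, Alice's reduced state is independent of $y$.
- Her own steps are completely positive, trace-nonincreasing maps independent of $y$.
- A contraction on Bob's side can only decrease her reduced operator.
- When she receives $b$ qubits, her new operator is at most $4^b\,\sigma\otimes I/2^b$, where $\sigma$ is the old one. To see this, average over the $4^b$ Pauli operators on the message.

Raising Bob's rate to $\lambda$ turns $\sigma_y$ into the operator $\sigma_y^\lambda$ of Lemma 4. Averaging that lemma over $(w_j,q)$ gives a single number $\lambda'\in[\lambda_0,\lambda_0+1/(8r)]$ such that
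$$\mathbb E\,\mathrm{Inf}_{q_{\lambda'}}\Big(y\mapsto\sqrt{\sigma_y^{\lambda'}}\Big)\le24sr.\tag{6}$$
Raise Bob's rate to $\lambda'$, and update $\psi_y$ accordingly.

**(b) Choosing the purification.** Give Bob enough idle qubits for his side to have at least the dimension of Alice's side, including the $x$-register. The matrix $\sqrt{\sigma_y^{\lambda'}}$, read as a bipartite vector, has the same reduced operator on Alice's side as $\psi_y$. So some unitary $U(w_j,y)$ on the qubits Bob keeps maps $\psi_y$ to this vector.

Append $U$ to step $j$, and put $U^*$ at the start of Bob's next operation, if there is one. Alice does not touch these qubits in between, so the acceptance probability is unchanged.

In the independent experiment for $w_j$, the input $x$ is independent of $(q,y)$ given $w_j$. The average influence of $y$ on the new $\Psi_j$ in that experiment is therefore the left-hand side of (6).

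**(c) Averaging the amplitudes.** Raise Bob's rate again, to $\lambda''=\lambda'/(1-\kappa)$. The total increase in this stage is at most $1/(8r)+\kappa\le1/(4r)$, so in particular $\lambda''\le1/2$. At the end of step $j$, insert the projector $Q$ onto the initial state of the newest mask register. This defines $\Pi_j$.

If $F(x,y)$ was the $j$-th state after (b), the $j$-th state is now $\mathbb E_{S\sim1-\kappa}F(x,y^S)$, tensored with a fixed unit vector. The upper bound of Lemma 5 and (6) give
$$\mathbb E_{\otimes w_j}\,\ell_j\le48\kappa sr=\delta^2.$$
Inserting $Q$ changes the $j$-th state by a vector of mean squared norm $\ell_j$, and all later operators are contractions. This proves property 3.

**(d) Passing to the equal experiment.** The states $\Psi_0,\dots,\Psi_{j-1}$ of $\Pi_j$ use only the hint $w_{j-1}$, because $\lambda'$ is a fixed number and $U$ acts later. They satisfy $\mathrm{Inf}_=\le d$.

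Let $M$ be the unitary part of step $j$ followed by $I-Q$, so that $\ell_j=\mathbb E_{x,y}\|M\Psi_{j-1}\|^2$. Lemma 6 allows $M$ to depend on $w_j$ and yields
$$\sqrt{\mathbb E_=\,\ell_j}\le\sqrt{\mathbb E_{\otimes w_j}\,\ell_j}+\delta\le2\delta.$$
This is property 1. The lower bound of Lemma 5 now gives $\mathrm{Inf}^y_=(\Psi_j)\le4\delta^2/\kappa=d/2$. Step $j$ is a contraction independent of $x$, so $\mathrm{Inf}^x_=(\Psi_j)\le\mathrm{Inf}^x_=(\Psi_{j-1})\le d/2$. This proves property 2 and completes the induction.

**Conclusion.** Let $w$ be the extension of $w_r$ given by Lemma 6, and apply that lemma to the whole chain of $\Pi_r$. Taking $M=P$ gives
$$|\mathbb E_=\,\mathrm{acc}_r-\mathbb E_{\otimes w}\,\mathrm{acc}_r|\le2\delta.$$

Next take $M=I$. Since $\sum_i\ell_i=1-\mathbb E_{x,y}\|\Psi_r\|^2$, property 1 shows that $\sum_i\ell_i$ has expectation at most $4r\delta^2+2\delta$ in both experiments. By property 3 and Cauchy–Schwarz, in both experiments,
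$$\mathbb E\,|\mathrm{acc}_r-\mathrm{acc}_0|\le2\sqrt{r(4r\delta^2+2\delta)}=2\sqrt{4c^2+2c}.$$
The difference in the theorem is therefore at most
$$2/100+2c+4\sqrt{4c^2+2c}<1/20.$$

We extended the hint $r+1$ times, each time by $O(t\,s^2r^{10}\log(nts))$ samples. ∎

### 4.3 Learning Reduction

*Proof of Theorem 1.* We may assume $s\le t\lceil\log_2n\rceil$, since otherwise we can replace the protocol by one in which Alice sends all her samples. Thus $\log(nts)=O(\log(nt))$. A constant number of parallel repetitions reduces the error to $1/100$ without changing $r$.

Let $\mathcal F_0\subseteq\mathcal F$ be finite, and take any prior on $\mathcal F_0$. Consider the estimator that collects the hint $w$ of Theorem 7 and outputs a posterior sample $q$. It uses at most $m=O(t\,s^2r^{11}\log(nt))$ samples, where $m$ does not depend on $\mathcal F_0$ or on the prior. Theorem 7 and the correctness of the tester give
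$$0.99-0.05\le\mathbb E_{\otimes w}\,\mathrm{acc}(p,q)\le1-0.99\,\Pr\big[\|p-q\|_1\ge\epsilon\big].$$
So the estimator fails with probability less than $1/10$. By the minimax theorem, a single randomized estimator using $m$ samples succeeds with probability at least $9/10$ for every $p\in\mathcal F_0$.

It remains to pass to all of $\mathcal F$. A randomized estimator assigns to each element of $[n]^m$ a probability measure on the simplex. These estimators form a compact set in the weak topology. For each $p$, those that succeed with probability at least $9/10$ form a closed subset, because the $\epsilon$-ball around $p$ is closed. Every finite family of these subsets has a common point, so all of them do. Hence $\mathrm{Learn}_\epsilon(\mathcal F)\le m$. The second statement follows from $r\le s$. ∎

## References

- [AMN19] A. Andoni, T. Malkin, N. Shekel Nosatzki. Two party distribution testing: communication and security. ICALP 2019. arXiv:1811.04065.
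- [BBHT98] M. Boyer, G. Brassard, P. Høyer, A. Tapp. Tight bounds on quantum searching. *Fortschritte der Physik* 46, 1998.
- [BCLMS20] A. Belovs, A. Castellanos, F. Le Gall, G. Malod, A. A. Sherstov. Quantum communication complexity of distribution testing. arXiv:2006.14870, 2020.
- [BCW98] H. Buhrman, R. Cleve, A. Wigderson. Quantum vs. classical communication and computation. STOC 1998.
- [BDH+92] C. Blundo, A. De Santis, A. Herzberg, S. Kutten, U. Vaccaro, M. Yung. Perfectly-secure key distribution for dynamic conferences. CRYPTO 1992.
- [DGKR19] I. Diakonikolas, T. Gouleakis, D. M. Kane, S. Rao. Communication and memory efficient testing of discrete distributions. COLT 2019. arXiv:1906.04709.
- [DJQYZ26] Y. Dong, Z. Jiang, M. Qin, P. Yao, H. Zhou. A dichotomy for MIP* in the presence of unital noise. arXiv:2609.39318, 2026.
- [HLPS19] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC 2019.
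- [JRS03] R. Jain, J. Radhakrishnan, P. Sen. A lower bound for bounded round quantum communication complexity of set disjointness. FOCS 2003. arXiv:quant-ph/0303138.
- [KOR00] E. Kushilevitz, R. Ostrovsky, Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM Journal on Computing* 30, 2000.
- [Mon08] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19, 2008.
- [NS06] A. Nayak, J. Salzman. Limits on the ability of quantum states to convey classical messages. *Journal of the ACM* 53, 2006.
- [RT12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.
- [Zha19] M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. CRYPTO 2019.

## A The Two Smoothing Lemmas

*Proof of Lemma 4.* Let $H(\sigma)=\mathrm{tr}(\sigma-\sigma\ln\sigma)$ and $h(\lambda)=\mathbb E_{y\sim q_\lambda^N}H(\sigma_y^\lambda)$. The mean $\bar\sigma=\mathbb E\,\sigma_y^\lambda$ does not depend on $\lambda$. By concavity of $H$, with $y\sim q_{\lambda_0}^N$,
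$$h(1)-h(\lambda_0)\le H(\bar\sigma)-\mathbb EH(\sigma_y)=\mathbb ED(\sigma_y\|\omega)-D(\bar\sigma\|\omega)\le s\ln4+1\le3s.$$
Here we used $\sigma_y\preceq4^s\omega$ and the operator monotonicity of the logarithm. Since $h$ is continuous, it remains to show that $h'(\lambda)$ is at least the integrand for $\lambda_0<\lambda<1$.

Give each coordinate its own rate. While all rates exceed $\lambda_0$, the supports of the smoothed operators stay fixed, so $h$ is a smooth function of the rates. Consider coordinate $i$, with rate $\lambda$, and fix the values and rates of the others. Let $\rho_a$ be the smoothed operator when $y_i=a$. Then $\rho_\perp$ does not depend on $\lambda$, and $\rho_a-\rho_\perp$ is proportional to $1/\lambda$. Hence $\lambda\,d\rho_a/d\lambda=\rho_\perp-\rho_a$, and
$$\begin{aligned}
\frac d{d\lambda}\Big[(1-\lambda)H(\rho_\perp)+\lambda\,\mathbb E_{a\sim q}H(\rho_a)\Big]
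&=\mathbb E_{a\sim q}\Big[H(\rho_a)-H(\rho_\perp)+\mathrm{tr}\big((\rho_a-\rho_\perp)\ln\rho_a\big)\Big]\\
&=\mathbb E_{a\sim q}\,D(\rho_\perp\|\rho_a).
\end{aligned}$$
By (1), this is at least $\mathbb E_{a\sim q}\|\sqrt{\rho_a}-\sqrt{\rho_\perp}\|^2$, which in turn is at least the variance of $\sqrt{\rho_{y_i}}$ under $y_i\sim q_\lambda$. Averaging over the other coordinates and summing over $i$ completes the proof. ∎

*Proof of Lemma 5.* We have $G=T^{\otimes N}F$, where $T:L^2(q_{\lambda'})\to L^2(q_{\lambda''})$ is given by
$$(Tf)(a)=(1-\kappa)f(a)+\kappa f(\perp).$$
This map fixes constants and preserves means. If $f(\perp)=0$, then $Tf=(1-\kappa)f$ and
$$\mathrm{Var}_{q_\lambda}f=\lambda\,\mathrm{Var}_qf+\lambda(1-\lambda)\,|\mathbb E_qf|^2.$$
Passing from $f$ at rate $\lambda'$ to $Tf$ at rate $\lambda''$ multiplies the first term by $1-\kappa$ and the second by $(1-\kappa)\frac{1-\lambda''}{1-\lambda'}$. Since $\lambda''\le1/2$, both factors lie in $[(1-\kappa)^2,1-\kappa]$. Variances are unchanged by adding constants, so the squared singular values of $T$ on mean-zero functions lie in the same interval.

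Expand $F$ and $G$ in the product bases of right and left singular vectors. Then $\|G_\chi\|^2=\gamma_\chi\|F_\chi\|^2$, where
$$(1-\kappa)^{2|\chi|}\le\gamma_\chi\le(1-\kappa)^{|\chi|}.$$
These bounds give $1/\gamma_\chi\ge1+\kappa|\chi|$ and $\gamma_\chi\ge1-2\kappa|\chi|$, that is,
$$\kappa|\chi|\,\gamma_\chi\le1-\gamma_\chi\le2\kappa|\chi|.$$
Multiplying by $\|F_\chi\|^2$ and summing over $\chi$ proves both inequalities. ∎
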